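# THE PRICE OF REPLAY IN BATCH RL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Experience replay, fitted evaluation and least-squares temporal difference learning (LSTD) reuse data in order to learn from fewer samples. We prove that, in the worst case, all of them need more samples than a single pass of temporal difference (TD) learning, and we determine how many more. Consider on-policy evaluation from $n$ independent transitions, with effective horizon $H$, bounded rewards, bounded linear features of any dimension, and weights of norm at most $H$. One pass of TD attains the minimax normalised squared error $\sqrt{H/n}$. The best rate for methods that replay the batch is $\sqrt{H/n}+Hn^{-2/3}$. Replay therefore raises the sample complexity from $\Theta(H)$ to $\Theta(H^{3/2})$. The lower bound covers arbitrary schedules of step sizes and target network updates, any ridge penalty and any stopping time. The matching upper bound needs no realisability, and rests on a norm that measures algorithmic stability of all orders at once. All rates are tight up to absolute constants.

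## 1 INTRODUCTION

A batch reinforcement learning (RL) algorithm returns to the same transitions many times. This is widely regarded as more data efficient than using each transition once, and is a main motivation for experience replay (Lin, 1992) and LSTD (Bradtke & Barto, 1996). It also gives the algorithm an opportunity to overfit.

The paper *Stability and Generalisation in Batch RL* (henceforth SG) asked when batch TD methods overfit, and how this depends on the number $K$ of steps between target network updates. It bounded the generalisation gap of the squared TD error for step sizes of order $1/t$, with a bound exponential in $K$. The underlying question remains: *once every hyperparameter is tuned, how much accuracy does a batch method lose to overfitting?*

In least-squares regression, well-tuned multi-pass methods attain the minimax rate. We show that bootstrapping changes this. Let $H=1/(1-\gamma)$ and suppose that the true weights have norm at most $H$. Our main result, Theorem 3, gives the following worst-case rates, each capped at one.

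| | Squared error, divided by $H^2$ | Samples for error $\epsilon H$ |
|---|---|---|
| Minimax, attained by one pass of TD | $\Theta(\sqrt{H/n})$ | $\Theta(H/\epsilon^4)$ |
| Best replay method | $\Theta(\sqrt{H/n}+Hn^{-2/3})$ | $\Theta(H/\epsilon^4+H^{3/2}/\epsilon^3)$ |

When $n$ is a small multiple of $H^{3/2}$, the normalised error of one pass vanishes as $H$ grows, while that of every replay method stays above a constant.

The mechanism is simple. Suppose that a transition with features $\phi,\phi'$ receives total step size $s$ during training. Its own updates shrink its TD error by a factor of about $1-s\,\phi^\top(\phi-\gamma\phi')$. In regression, the corresponding factor depends only on the input. Here it depends on the next state, so it can be correlated with the TD error. The algorithm may then memorise good surprises faster than bad ones. TD errors can have size $\sqrt H$, and bootstrapping multiplies a bias in them by $H$. The values thus acquire a relative bias of $s\sqrt H$. Learning anything requires $s\gtrsim H/n$, so we should expect to need $n\gtrsim H^{3/2}$.

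To prove this, we construct one Markov chain on which no schedule escapes the bias. We also show that nothing worse can happen. Because individual TD updates are expansive, this second part needs a new stability argument.

## 2 RELATED WORK

Our starting point is SG, which adapts the stability analysis of Bousquet & Elisseeff (2002) and Hardt et al. (2016) to partially fitted TD. Zhang et al. (2021) and Fellows et al. (2023) study how target networks affect convergence. We study the statistical accuracy that they can deliver.

Several works prove that batch methods are optimal given enough data. Duan & Wang (2020) do so for linear fitted evaluation. Closest to our setting, Duan et al. (2021) prove that a regularised kernel LSTD estimate is minimax optimal for independent on-policy transitions once $n$ exceeds a threshold. In tabular problems, Li et al. (2020) showed that an analogous sample size barrier for the plug-in estimator was an artefact of the analysis. We show that with function approximation there is a real barrier, and that one-pass TD does not face it. Xi & Xie (2026) prove horizon lower bounds for fitted Q-iteration in control with general function classes. Their mechanism is a cycle of iterates, which can also occur with fresh batches.

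Dimension-free bounds for one-pass TD are due to Bhandari et al. (2018) and Liu & Olshevsky (2021). Our one-pass bound combines their type of argument with a total variance bound in the style of Azar et al. (2013). Our contribution is the rate for replay, and the resulting separation.

In supervised learning, Amir et al. (2021) show that full-batch gradient descent can generalise worse than one-pass SGD on non-smooth convex losses. For least squares, multiple passes are optimal (Lin & Rosasco, 2017) and sometimes help (Pillaud-Vivien et al., 2018). Own-observation bias is classical for instrumental variables (Nagar, 1959; Angrist et al., 1999), and Mannor et al. (2004) approximate the bias of tabular value estimates. To our knowledge, such a bias has not been shown to change the sample complexity of TD methods.

## 3 PRELIMINARIES

We evaluate a policy $\pi$ in a Markov decision process with discount $\gamma\in[1/2,1)$, and write $H=1/(1-\gamma)$. Let $\mu$ be a stationary state-action distribution of $\pi$. Values are approximated by $Q_w=\phi^\top w$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, and $\|w\|_\mu=\|Q_w\|_\mu$.

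### 3.1 BATCH RL

A transition is a triple $z=(\phi,r,\phi')$. Here $\phi$ is the feature vector of a pair drawn from $\mu$ and $r$ is its reward. The vector $\phi'$ is the feature vector of the next pair or, as in expected SARSA, its average over the next action. In both cases stationarity gives

$$\mathbb E(\phi'^\top w)^2\le\|w\|_\mu^2\quad\text{for all }w.\tag{1}$$

The dataset $D=(z_1,\dots,z_n)$ consists of independent transitions. A *TD fixed point* is a vector $w^*$ such that

$$\mathbb E[\phi\,\delta]=0,\qquad\text{where }\delta=r+\gamma\phi'^\top w^*-\phi^\top w^*.$$

We put $\sigma^2=\mathbb E\delta^2$. The problem is *realisable* if $Q_{w^*}=Q^\pi$. The *risk* of an estimate $\hat Q$ is $\mathcal R(\hat Q)=H^{-2}\,\mathbb E\|\hat Q-Q_{w^*}\|_\mu^2$.

---

**Algorithm 1** TD with Replay and a Target Network

**Input:** $D$, ridge penalty $\omega\ge0$, step sizes $\alpha_t\in[0,\frac1{1+\omega}]$, target rates $\chi_t\in[0,1]$

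1. Set $w_0=\bar w_0=0$.
2. For $t=0,\dots,T-1$:
   - let $U_t$ be the full batch, or a fresh uniformly sampled minibatch;
   - $w_{t+1}=(1-\alpha_t\omega)w_t+\frac{\alpha_t}{|U_t|}\sum_{i\in U_t}\phi_i\,(r_i+\gamma\phi_i'^\top\bar w_t-\phi_i^\top w_t)$;
   - $\bar w_{t+1}=(1-\chi_t)\bar w_t+\chi_tw_{t+1}$.
3. Return a convex combination of $w_0,\dots,w_T$.

---

Setting $\chi_t=1$ every $K$ steps, and zero otherwise, gives the partially fitted method of SG without its projection. A constant $\chi_t$ gives soft target updates, and $\chi_t\equiv1$ gives ordinary TD with replay.

*Fitted evaluation* starts from zero and repeatedly solves the ridge regression of $r_i+\gamma\phi_i'^\top\bar w$ on $\phi_i$, taking the minimum norm solution if $\omega=0$. *LSTD* solves $\omega w=\frac1n\sum_i\phi_i(r_i+\gamma\phi_i'^\top w-\phi_i^\top w)$ in the span of the $\phi_i$, and is defined when this solution is unique.

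**Definition 1 (Replay Estimator)** *A replay estimator is the output of Algorithm 1, of fitted evaluation, or of LSTD. All hyperparameters, including the stopping time and the averaging weights, may be arbitrary functions of $D$.*

By contrast, *one-pass TD* makes one ordinary TD update on each of $z_1,\dots,z_n$ in turn, and returns the average of $w_0,\dots,w_{n-1}$.

### 3.2 ALGORITHMIC STABILITY

Every square-integrable function $v(D)$ has an orthogonal decomposition $v=\sum_{S\subseteq[n]}v_S$, where $v_S$ depends only on $(z_i)_{i\in S}$ and has mean zero in each of these variables (Hoeffding, 1948; Efron & Stein, 1981). If $D^{(i)}$ is $D$ with $z_i$ resampled, then

$$\frac1n\sum_i\mathbb E|v(D)-v(D^{(i)})|^2=\frac2n\sum_S|S|\,\mathbb E|v_S|^2.\tag{2}$$

The left side is the on-average stability of Lei & Ying (2020). We replace the weight $|S|$ by an exponential one.

**Definition 2 (Stability Norm)** *For $q\ge1$, the stability norm of $v$ and the influence of $z_i$ on $v$ are given by*

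$$\|v\|_q^2=\sum_Sq^{|S|}\,\mathbb E|v_S|^2,\qquad I_{i,q}(v)=\sum_{S\ni i}q^{|S|}\,\mathbb E|v_S|^2.$$

This is the $L^2$ norm after applying the noise operator with parameter $\sqrt q$ (O'Donnell, 2014). It controls the size of $v$, its sensitivity to one sample, the sensitivity of that sensitivity to a second sample, and so on.

## 4 THE PRICE OF REPLAY

We make two assumptions, neither of which involves the dimension or the conditioning of the features.

**Assumption 1** *Features and rewards satisfy $|\phi|\le1$ and $|r|\le1$.*

**Assumption 2** *There is a TD fixed point with $|w^*|\le w_{max}$, where $w_{max}\ge H$.*

Weights of norm $H$ are needed to represent values of size $H$. The rates depend on $n$ and $w_{max}$ only through the effective sample size

$$m=nH^2/w_{max}^2\le n.$$

### 4.1 A TD UPDATE EXPANDS ONLY THROUGH ITS OWN INFLUENCE

We first bound the noise.

**Lemma 1** *Under Assumption 1, $\|w^*\|_\mu\le H$ and $\sigma^2\le H$.*

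*Proof.* Let $R=\|w^*\|_\mu$. Since $\mathbb E[\delta\,\phi^\top w^*]=0$, inequality (1) gives $R^2+\sigma^2=\mathbb E(r+\gamma\phi'^\top w^*)^2\le(1+\gamma R)^2$. Hence $R\le H$. Maximising $(1+\gamma R)^2-R^2$ over $R$ gives $\sigma^2\le1/(1-\gamma^2)\le H$. ∎

Write $\psi=\phi-\gamma\phi'$. In terms of the error $v=w-w^*$, an ordinary TD update on $z_i$ is

$$G_iv=v-\alpha\phi_i(\psi_i^\top v-\delta_i).$$

**Lemma 2** *Under Assumption 1, let $q\ge1$ and $\alpha q\le1/6$. For every square-integrable $v(D)$, with $I=I_{i,q}(v)$,*

$$\|G_iv\|_q^2\le\|v\|_q^2-\frac{\alpha}{2H}\mathbb E\|v\|_\mu^2+\alpha\Big(\frac{8H}q+9q\Big)I+2\alpha\sigma\sqrt{qI}+3\alpha^2q\sigma^2.\tag{3}$$

The proof is in Appendix A. The whole cost of reusing $z_i$ lies in the two terms containing $I$. In one-pass TD, the current iterate does not depend on the next sample, so $I=0$. Summing (3) with $q=1$ and using convexity gives, for its output $\hat w$ and any $\alpha\le1/6$,

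$$\mathbb E\|\hat w-w^*\|_\mu^2\le\frac{2H|w^*|^2}{\alpha n}+6H\sigma^2\alpha.\tag{4}$$

### 4.2 EARLY-STOPPED REPLAY IS STABLE

Under replay the influence terms do not vanish. We pay for them by lowering $q$ slowly during training, which releases a multiple of $\sum_iI_{i,q}$ at each step. This resembles the use of a shrinking radius of analyticity in proofs of the Cauchy–Kovalevskaya theorem.

**Theorem 1** *Under Assumption 1, run Algorithm 1 with $\omega=0$, $\chi_t\equiv1$, constant step size $\alpha$, any minibatch size and $T\ge n$. Suppose that $s=\alpha T/n\le1/(250\sqrt H)$. Then $\hat w=\frac1T\sum_{t<T}w_t$ satisfies*

$$\mathbb E\|\hat w-w^*\|_\mu^2\le\frac{2H|w^*|^2}{sn}+56H\sigma^2s+896H^2\sigma^2s^2.\tag{5}$$

*Moreover, the expected on-average stability (2) of $w_T$ is at most $|w^*|^2/n+28\sigma^2s^2$.*

*Proof.* Put $q_*=2+32Hs$ and $q_t=q_*e^{1-t/T}$. For $q\in[q_*,eq_*]$ we have $8Hs/q\le1/4$ and $9qs\le9e(2s+32Hs^2)\le1/4$. Since $\alpha\le s$, we also have $\alpha q\le1/6$. Using $2\sigma\sqrt{qI}\le I/(2s)+2sq\sigma^2$ in (3),

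$$\|G_iv\|_q^2\le\|v\|_q^2-\frac\alpha{2H}\mathbb E\|v\|_\mu^2+\frac\alpha sI_{i,q}(v)+5\alpha sq\sigma^2.$$

Condition on the earlier minibatches, so that $v_t=w_t-w^*$ is a function of $D$. The next error is an average of vectors $G_iv_t$ with $i$ uniform. By convexity, we may average the last inequality over $i$, taking $q=q_{t+1}$. Since $\alpha/(sn)=1/T$, the first and third terms combine to

$$\sum_Sq_{t+1}^{|S|}\Big(1+\frac{|S|}T\Big)\mathbb E|(v_t)_S|^2\le\|v_t\|_{q_t}^2.$$

Now take expectations over the minibatches and sum over $t$. As $v_0=-w^*$ is constant,

$$\mathbb E\|v_T\|_{q_*}^2+\frac\alpha{2H}\sum_{t<T}\mathbb E\|v_t\|_\mu^2\le|w^*|^2+14\alpha Tsq_*\sigma^2.$$

The second term and Jensen's inequality give (5). The first term, (2) and the inequality $|S|\le q_*^{|S|-1}$ give the stability bound. ∎

The first two terms of (5) match (4), with $s$ in place of $\alpha$. The third is the square of the bias described in the introduction. We next show that no tuning removes its effect.

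### 4.3 EVERY REPLAY ESTIMATOR UNDERFITS OR OVERFITS

**Theorem 2** *There are absolute constants $H_0,C_0$ with the following property. Let $H\ge H_0$, $m\ge C_0H$ and*

$$\varepsilon=\tfrac1{100}\min\{1,\sqrt H\,m^{-1/3}\}.$$

*There is a finite, realisable, single-action problem satisfying Assumptions 1 and 2, and a set of datasets of probability at least $4/5$, on which every replay estimator $\hat w$ satisfies*

$$\mathbb E\big[\,\mathbb E_\mu(Q^\pi-Q_{\hat w})\;\big|\;D\,\big]\ge\varepsilon H/6.$$

*In particular, every replay estimator has risk at least $\varepsilon^2/45$ on this problem.*

The problem and the set of datasets do not depend on the estimator. The bound therefore holds even when the hyperparameters are chosen with knowledge of the true values. In full-batch mode, it also survives Euclidean projection of the weights onto a centred ball before each hard target update, as in SG.

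The proof is in Appendix B. The chain has three kinds of feature. The first follows a slow random walk, and produces TD errors of order $\pm\sqrt H$ once it has been partly learned. The second is a sparse tag that is irrelevant to the value, and that lets positive TD errors be memorised faster than negative ones. The third is the constant $\varepsilon$, which carries the mean value. Whatever the schedule, the tags absorb enough positive error to stop the mean value rising before it is half learned.

### 4.4 REPLAY IS STRICTLY SUBOPTIMAL

We can now state the main result. Let $\mathcal P$ be the class of problems, of any dimension, that have horizon $H$ and satisfy Assumptions 1 and 2. The symbol $\asymp$ denotes equality up to absolute constant factors.

**Theorem 3** *For all $n\ge1$ and $w_{max}\ge H\ge2$,*

$$\inf_{\text{all estimators}}\ \sup_{\mathcal P}\ \mathcal R\ \asymp\ \min\Big\{1,\sqrt{H/m}\Big\},\tag{6}$$

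$$\inf_{\text{replay estimators}}\ \sup_{\mathcal P}\ \mathcal R\ \asymp\ \min\Big\{1,\sqrt{H/m}+Hm^{-2/3}\Big\}.\tag{7}$$

*One-pass TD attains (6). Early-stopped TD with replay and no target network attains (7). Both lower bounds hold on realisable problems.*

*Proof.* By Lemma 1, step size zero gives risk at most one. If $m\ge H$, then (4) bounds the risk of one pass by $2H/(\alpha m)+6\alpha$, and we take $\alpha=\frac16\sqrt{H/m}$. If $m\ge H^{3/2}$, then $s=\frac1{250}\min\{\sqrt{H/m},m^{-1/3}\}$ is admissible in Theorem 1, which bounds the risk of replay by $2H/(sm)+56s+896Hs^2$. This proves both upper bounds.

The lower bound in (6) is a standard application of Assouad's method, given in Appendix C. It implies the lower bound in (7) when $m<C_0H$ or $H<H_0$, because the two right sides are then comparable. In the remaining case, combine it with Theorem 2. ∎

Replay is thus suboptimal throughout the range $H\ll m\ll H^3$, and optimal once $m\gtrsim H^3$. An analysis that fixes $H$ and lets $n$ grow cannot detect the gap.

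**The role of the target network.** SG interprets $K$ as trading bias against variance. Theorem 3 settles what this trade-off can achieve in the worst case. The best rate is already attained at $K=1$, and no hard, soft or data-dependent target schedule improves it. A frozen target delays the propagation of the bias, but it delays learning as well.

## 5 STORED TRAJECTORIES

Independent transitions are usually treated as the easy case. For replay, they can be the harder one. Along a trajectory, each next state is also a current state, so (1) holds for the empirical distribution up to boundary terms. This observation underlies the pathwise analysis of Lazaric et al. (2010), and it removes the penalty.

**Proposition 1** *Consider a realisable problem satisfying Assumptions 1 and 2 with $w_{max}=H$. Suppose that the $n$ transitions form independent stationary trajectories of length $\lceil H\rceil$, with $\phi'$ the feature vector of the next pair visited. Run full-batch TD with $\alpha=1/2$ for $T=\lceil\sqrt{nH}\rceil$ steps. With probability at least $0.9$, the averaged iterate satisfies $\|\hat w-w^*\|_\mu^2\le CH^2\sqrt{H/n}$, for an absolute constant $C$.*

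The proof is in Appendix D. The chain of Theorem 2, with $w_{max}=H$, is such a problem. At small constant relative accuracy, batch TD evaluates it from $O(H)$ transitions stored as trajectories, yet fails with a small multiple of $H^{3/2}$ independent ones.

## 6 CONCLUSIONS

We have determined the worst-case cost of overfitting for the standard batch policy evaluation methods. Reusing independent transitions multiplies the sample complexity by $\sqrt H$, even on-policy and with a perfectly specified linear model. Target networks, ridge penalties and early stopping do not recover the loss.

These are worst-case statements, and replay may still help on particular problems. Our hard problem has dimension of order $n^2$, and we have not optimised the constants. The lower bound does not cover momentum, adaptive preconditioning, or minibatches chosen by priority or reshuffling. The exact price for trajectories shorter than $H$, and for control, remains open.

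## REFERENCES

- Amir, Koren & Livni (2021). SGD generalizes better than GD (and regularization doesn't help). *COLT*.
- Angrist, Imbens & Krueger (1999). Jackknife instrumental variables estimation. *J. Applied Econometrics*.
- Azar, Munos & Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Bhandari, Russo & Singal (2018). A finite time analysis of temporal difference learning with linear function approximation. *COLT*.
- Bousquet & Elisseeff (2002). Stability and generalization. *JMLR*.
- Bradtke & Barto (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning*.
- Duan & Wang (2020). Minimax-optimal off-policy evaluation with linear function approximation. arXiv:2002.09516.
- Duan, Wang & Wainwright (2021). Optimal policy evaluation using kernel-based temporal difference methods. arXiv:2109.12002.
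- Efron & Stein (1981). The jackknife estimate of variance. *Annals of Statistics*.
- Fellows, Smith & Whiteson (2023). Why target networks stabilise temporal difference methods. *ICML*.
- Hardt, Recht & Singer (2016). Train faster, generalize better. *ICML*.
- Hoeffding (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*.
- Lazaric, Ghavamzadeh & Munos (2010). Finite-sample analysis of LSTD. *ICML*.
- Lei & Ying (2020). Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*.
- Li, Wei, Chi, Gu & Chen (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*.
- Lin (1992). Self-improving reactive agents based on reinforcement learning, planning and teaching. *Machine Learning*.
- Lin & Rosasco (2017). Optimal rates for multi-pass stochastic gradient methods. *JMLR*.
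- Liu & Olshevsky (2021). Temporal difference learning as gradient splitting. *ICML*.
- Mannor, Simester, Sun & Tsitsiklis (2004). Bias and variance in value function estimation. *ICML*.
- Nagar (1959). The bias and moment matrix of the general k-class estimators of the parameters in simultaneous equations. *Econometrica*.
- O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Pillaud-Vivien, Rudi & Bach (2018). Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. *NeurIPS*.
- SG. *Stability and Generalisation in Batch RL*. Manuscript.
- Xi & Xie (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.
- Zhang, Yao & Whiteson (2021). Breaking the deadly triad with a target network. *ICML*.

## A PROOF OF LEMMA 2

**One sample.** First let $v$ depend on a single transition $z$. Write $v=v^\circ+\tilde v$, where $v^\circ=\mathbb Ev$. Put

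$$\beta^2=\mathbb E|\tilde v|^2,\qquad R=\|v^\circ\|_\mu,\qquad E^2=\mathbb E(\psi^\top v^\circ)^2,\qquad g=\phi(\psi^\top v-\delta).$$

Then $\|v\|_q^2=|v^\circ|^2+q\beta^2$, and

$$\|v-\alpha g\|_q^2\le\|v\|_q^2-2\alpha\,v^{\circ\top}\mathbb Eg-2\alpha q\,\mathbb E[\tilde v^\top g]+\alpha^2q\,\mathbb E|g|^2.$$

Since $|\psi|\le2$, we have $(\mathbb E|g|^2)^{1/2}\le E+2\beta+\sigma$. For any vector $w$,

$$2(\phi^\top w)(\psi^\top w)=(\phi^\top w)^2-\gamma^2(\phi'^\top w)^2+(\psi^\top w)^2.\tag{8}$$

Together with (1), $1-\gamma^2\ge1/H$ and $\mathbb E[\phi\delta]=0$, this gives $2v^{\circ\top}\mathbb Eg\ge R^2/H+E^2-4R\beta$. Therefore

$$\frac{\|v-\alpha g\|_q^2-\|v\|_q^2}\alpha\le-\frac{R^2}H-E^2+4R\beta+2q\beta(E+2\beta+\sigma)+3\alpha q(E^2+4\beta^2+\sigma^2).$$

Now use $4R\beta\le R^2/(2H)+8H\beta^2$, $2q\beta E\le E^2/2+2q^2\beta^2$ and $3\alpha q\le1/2$. The terms in $E^2$ cancel, leaving

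$$\|v-\alpha g\|_q^2\le\|v\|_q^2-\frac{\alpha R^2}{2H}+8\alpha(H+q^2)\beta^2+2\alpha q\sigma\beta+3\alpha^2q\sigma^2.\tag{9}$$

**Many samples.** Let $\mathbb E_j$ denote integration over $z_j$, and let

$$\Lambda=\prod_{j\ne i}\big(\mathbb E_j+\sqrt q\,(1-\mathbb E_j)\big).$$

This operator multiplies $v_S$ by $q^{|S\setminus\{i\}|/2}$. It fixes functions of $z_i$ and commutes with multiplication by matrices that depend only on $z_i$. Hence $\Lambda G_iv=G_i\Lambda v$.

For any $v$, the quantity $\|v\|_q^2$ is the expectation, over $(z_j)_{j\ne i}$, of the squared one-sample norm of $z_i\mapsto\Lambda v$. Apply (9) to this function and take that expectation. By orthogonality and $\|\cdot\|_\mu\le|\cdot|$,

$$q\,\mathbb E\beta^2=I,\qquad\mathbb ER^2=\sum_{S\not\ni i}q^{|S|}\,\mathbb E\|v_S\|_\mu^2\ge\mathbb E\|v\|_\mu^2-I.$$

Since $\mathbb E\beta\le\sqrt{I/q}$ and $1/(2H)\le q$, inequality (3) follows. ∎

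## B PROOF OF THEOREM 2

Put $\rho=\sqrt{H/m}$, so that $\rho/\varepsilon=100\max\{\sqrt{H/m},m^{-1/6}\}$. Take $H_0=10^5$, and take $C_0$ large enough that $\rho\le\varepsilon/1000$. The definition of $\varepsilon$ also gives

$$m\varepsilon^3\le10^{-6}H^{3/2}.\tag{10}$$

### B.1 THE CHAIN

Let $L=2\lceil4\sqrt H\rceil$ and $\eta=2\pi/L$. Then $\eta\le H^{-1/2}$ and $\sin\eta\ge1/(3\sqrt H)$. A state is a triple $(\theta,g,g')$, where $\theta$ is a multiple of $\eta$ modulo $2\pi$, and $g,g'$ are signed standard basis vectors of $\mathbb R^{45n^2}$.

A transition draws a uniform sign $\xi$ and a uniform signed basis vector $g''$, and moves to

$$\big(\theta-\xi\,\mathrm{sgn}(\sin\theta)\,\eta,\ -\xi g',\ g''\big),$$

with $\mathrm{sgn}(0)=1$. The angle performs a simple random walk, and the uniform distribution $\mu$ is stationary. Define

$$x=\cos\theta,\qquad\zeta=|\sin\theta|\sin\eta,\qquad\tau=(g+g')/\sqrt2,\qquad\lambda=1-\gamma\cos\eta.$$

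At the next state, $x'=x\cos\eta+\xi\zeta$. We have $1\le H\lambda\le3/2$ and $0\le\zeta\le H^{-1/2}$. Under $\mu$, the variables $x$, $\tau$ and $x\zeta$ have mean zero, $\mathbb Ex^2=1/2$, and $\mathbb E\zeta\ge\frac12\sin\eta\ge1/(6\sqrt H)$.

With $\kappa=H/w_{max}$, take the features and reward to be

$$\phi=\tfrac12(\kappa x,\ \kappa\varepsilon,\ \tau),\qquad r=\tfrac13(H\lambda x+\varepsilon).$$

The Bellman equation gives $Q^\pi=\frac13H(x+\varepsilon)=\phi^\top w^*$, with $w^*=\frac23w_{max}(1,1,0)$. Assumptions 1 and 2 hold.

For fixed hyperparameters, every estimator considered is linear in the rewards. We therefore **multiply the rewards by three** from now on. The true mean value becomes $\varepsilon H$, and we show that the estimated mean value never exceeds $\varepsilon H/2$.

Write $\langle\cdot\rangle$ for the average over the dataset. We work on the following event.

1. The $3n$ vectors $g_i,g_i',g_i''$ lie on distinct axes.
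2. The averages of $x,\xi,\xi x,\xi x^2,x^2$ are within $10/\sqrt n$ of their means.
3. The averages of $\zeta,\xi\zeta,x\zeta,\xi x\zeta$ are within $10/\sqrt{nH}$ of their means.

By a union bound and Chebyshev's inequality, its probability is at least $1-0.1-0.09>4/5$. On this event,

$$\nu:=\langle x^2\rangle\ge\tfrac14,\qquad\langle\zeta\rangle\ge\tfrac1{12\sqrt H},\qquad\tau_i^\top\tau_j=\mathbb 1_{i=j},\qquad\tau_i'^\top\tau_j=-\tfrac12\xi_i\mathbb 1_{i=j}.$$

### B.2 REDUCTION TO FOUR SCALARS

Consider Algorithm 1 in full-batch mode. Write $w=(w^{(1)},w^{(2)},w^{(3)})$ according to the three blocks of features, and define

$$a=\tfrac12\kappa w^{(1)},\qquad b=\tfrac12\kappa\varepsilon w^{(2)},\qquad u_i=\tfrac12\tau_i^\top w^{(3)}.$$

The estimated mean value is $\mathbb E_\mu Q_w=b$. Bars denote the same quantities for $\bar w$, and a superscript $+$ denotes the next time step.

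Since $w^{(3)}$ stays in the span of the $\tau_i$, the current TD error of sample $i$ is

$$d_i=Ax_i+B+\gamma\bar a\,\xi_i\zeta_i-\tfrac\gamma2\xi_i\bar u_i-u_i,$$

where

$$A=\lambda(H-\bar a)-(a-\bar a),\qquad B=\varepsilon-\bar b/H-(b-\bar b).$$

Rescale the step size and the penalty as $h=\alpha_t\kappa^2/4$ and $\tilde\omega=4\omega/\kappa^2$, so that $h(4+\tilde\omega)\le1$. As $m=\kappa^2n$, the updates are

$$a^+=(1-h\tilde\omega)a+h\langle xd\rangle,\qquad b^+=(1-h\tilde\omega)b+h\varepsilon^2\langle d\rangle,\qquad u_i^+=(1-h\tilde\omega)u_i+\frac hmd_i.\tag{11}$$

It follows that $\langle xu\rangle=a/m$ and $\langle u\rangle=b/(m\varepsilon^2)$ at all times, and likewise with bars. With $y=\langle\xi u\rangle$ and $p=\langle\xi xu\rangle$, we obtain the closed system

$$\begin{aligned}
a^+&=a+h\big[\nu\big((1-\lambda)\bar a+f_a-a\big)-\tilde\omega a\big],\\
b^+&=b+h\big[\varepsilon^2(\gamma\bar b+f_b-b)-(\tilde\omega+1/m)b\big],\\
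y^+&=y+h\big[(f_y-y)/m-\tilde\omega y\big],\\
p^+&=p+h\big[(f_p-p)/m-\tilde\omega p\big],
\end{aligned}\tag{12}$$

in which

$$\begin{aligned}
f_a&=H\lambda+\nu^{-1}\big(B\langle x\rangle+\gamma\bar a\langle\xi x\zeta\rangle-\gamma\bar p/2-a/m\big),\\
f_b&=\varepsilon-\gamma\bar y/2+A\langle x\rangle+\gamma\bar a\langle\xi\zeta\rangle,\\
f_y&=\gamma\bar a\langle\zeta\rangle-\gamma\bar b/(2m\varepsilon^2)+A\langle\xi x\rangle+B\langle\xi\rangle,\\
f_p&=A\langle\xi x^2\rangle+B\langle\xi x\rangle+\gamma\bar a\langle x\zeta\rangle-\gamma\bar a/(2m).
\end{aligned}$$

### B.3 THE SAMPLING FLUCTUATIONS STAY SMALL

**Lemma 3** *Let $k>0$, $l\ge0$ and $\vartheta\in[0,1)$. Starting from $c=\bar c=0$, iterate*

$$c^+=c+h[k(\vartheta\bar c+f-c)-lc],\qquad\bar c^+=(1-\chi)\bar c+\chi c^+,$$

*where $h\in[0,\frac1{k+l}]$, $\chi\in[0,1]$ and $f\in[-F,F]$ may change at each step. Then $|c|,|\bar c|\le F/(1-\vartheta)$ and $|c-\bar c|\le2F$ at all times. If $f\ge0$ at each step, then $c,\bar c\ge0$.*

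*Proof.* Let $M=kF/(k(1-\vartheta)+l)\le F/(1-\vartheta)$. The point $c^+$ is a convex combination of $c$ and $c^\circ=k(\vartheta\bar c+f)/(k+l)$. If $|\bar c|\le M$, then $|c^\circ|\le M$ and $|c^\circ-\bar c|\le2kF/(k+l)\le2F$. Also $c^+-\bar c^+=(1-\chi)(c^+-\bar c)$. All claims follow by induction. ∎

We claim that at every step

$$0.9\le f_a\le2,\qquad|f_b|\le2\sqrt H,\qquad|f_y|\le3\sqrt H,\qquad|f_p|\le200\rho.\tag{13}$$

Suppose that this holds at all earlier steps. Applying Lemma 3 to each line of (12) gives

$$0\le a,\bar a\le2H,\qquad|b|,|\bar b|\le2H^{3/2},\qquad|\bar y|\le3\sqrt H,\qquad|\bar p|\le200\rho,$$

together with $|a-\bar a|\le4$ and $|b-\bar b|\le4\sqrt H$. Hence $|A|\le6$ and $|B|\le7\sqrt H$. Since $n\ge m$, substitution gives $|f_p|\le151\rho$, $|f_a-H\lambda|\le800\rho$, and

$$\Big|f_b-\varepsilon+\frac{\gamma\bar y}2\Big|\le80\rho\le\frac\varepsilon4,\qquad\Big|f_y-\gamma\bar a\langle\zeta\rangle+\frac{\gamma\bar b}{2m\varepsilon^2}\Big|\le130\rho\le\frac\varepsilon4.\tag{14}$$

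As $|\bar b|/(2m\varepsilon^2)\le\sqrt H\rho^2/\varepsilon^2$, these estimates imply (13) at the current step. All the bounds of this subsection therefore hold at all times.

### B.4 THE MEAN VALUE IS NEVER HALF LEARNED

We prove by induction on time that $b\le\varepsilon H/2$. In analysing any step, we may assume that $b,\bar b\le\varepsilon H/2$ so far. Then (14) and $\gamma\ge1/2$ give

$$f_y\ge\frac{\bar a}{24\sqrt H}-\frac\varepsilon2.\tag{15}$$

In particular $y,\bar y\ge-\varepsilon/2$. Using (14) again,

$$f_b\le2\varepsilon,\qquad\text{and}\qquad f_b\le0\ \text{ whenever }\bar y\ge8\varepsilon.\tag{16}$$

If $\tilde\omega\ge4\varepsilon^2/H$, then (12) gives $b^+\le(1-h\tilde\omega)\varepsilon H/2+2h\varepsilon^3\le\varepsilon H/2$, as required. Assume from now on that $\tilde\omega<4\varepsilon^2/H$.

To treat all schedules together, we introduce a clock $N$ that counts effective Bellman backups of the constant feature. Starting from $N=\bar N=0$, set

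$$N^+=N+h\varepsilon^2(\bar N+1-N),\qquad\bar N^+=(1-\chi_t)\bar N+\chi_tN^+.$$

By induction, $0\le N-\bar N\le1$ and $0\le N^+-N\le h\varepsilon^2\le1$. Comparing with (12) and using $f_b\le2\varepsilon$ gives

$$b\le2\varepsilon N,\qquad\bar b\le2\varepsilon\bar N.\tag{17}$$

Let $t_1$ and $t_2$ be the first times at which $N\ge H/10$ and $N\ge H/5$ respectively. Either may be infinite.

**By time $t_1$, the random walk feature is partly learned.** Since $f_a-\tilde\omega a/\nu\ge0.9-32\varepsilon^2\ge0.8$,

$$a^+\ge(1-h\nu)a+h\nu\big((1-\lambda)\bar a+0.8\big).\tag{18}$$

Before $t_1$ we have $\lambda\bar N/2\le0.075$. If $a\ge N/2$ and $\bar a\ge\bar N/2$, then (18) and $\nu\ge\varepsilon^2$ give

$$a^+\ge\tfrac12\big[N+h\nu(\bar N+1-N)\big]\ge N^+/2.$$

Thus $a\ge N/2$ and $\bar a\ge\bar N/2$ up to and including $t_1$. At that time $a,\bar a\ge H/40$. By (18) this remains true afterwards, because $\lambda H/40<0.8$.

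**By time $t_2$, the tags have absorbed the positive errors.** From $t_1$ on, (15) gives $f_y\ge\sqrt H/960-\varepsilon/2$. Whenever $y\ge Y$ for some $Y\le10\varepsilon$, it follows from (12), (10) and $H\ge10^5$ that

$$y^+\ge Y+\frac hm\Big(\frac{\sqrt H}{960}-10.5\,\varepsilon-\frac{40m\varepsilon^3}H\Big)\ge Y+\frac{h\sqrt H}{2000m}\ge Y+\frac{100\varepsilon}H(N^+-N).\tag{19}$$

By induction, for $t_1\le t\le t_2$,

$$y\ge-\frac\varepsilon2+\frac{100\varepsilon}H(N-N_{t_1}),\qquad\bar y\ge-\frac\varepsilon2+\frac{100\varepsilon}H(\bar N-N_{t_1}).$$

Here (19) applies because the first right side is below $10\varepsilon$ before $t_2$. At $t_2$ we have $\bar N-N_{t_1}\ge H/10-2$, so $y,\bar y\ge8\varepsilon$. By (19) with $Y=8\varepsilon$, this remains true afterwards.

**After time $t_2$, the mean value is blocked.** Up to $t_2$, (17) gives $b,\bar b\le2\varepsilon(H/5+1)$. From $t_2$ on, $f_b\le0$ by (16), so (12) preserves this bound. Since $2\varepsilon(H/5+1)<\varepsilon H/2$, the induction is complete.

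### B.5 ALL REPLAY ESTIMATORS

Every full-batch iterate lies in the closed half-space $\{w:\mathbb E_\mu Q_w\le\varepsilon H/2\}$. So do convex combinations and limits of such iterates.

- **Minibatches.** Given $D$, the hyperparameters are fixed and the updates are affine. Hence $\mathbb E[w_t\mid D]$ follows the full-batch recursion.
- **Fitted evaluation.** Each iterate is a limit of full-batch iterates, with step size $1/(1+\omega)$ and hard target updates of period $K\to\infty$.
- **LSTD.** Run full-batch TD with $\chi_t\equiv1$ and a constant positive step size. By Section B.3, $a$, $b$, $A$ and $B$ are bounded. By (11) and $\gamma/2<1$, so is each $u_i$. Thus $w_t$ is bounded. The average of the first $T$ iterates satisfies the LSTD equation with residual $(w_T-w_0)/(\alpha T)\to0$, so it converges to the unique solution.
- **Projection in full-batch mode.** Projecting and then copying to the target gives a convex combination of $(w,w)$ and the initial state $(0,0)$. Since the updates are affine, all later iterates are convex combinations of iterates of unprojected runs.

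Restoring the factor $1/3$ in the rewards gives the bias $\varepsilon H/6$. By Jensen's inequality, the risk is at least $\frac45(\varepsilon/6)^2=\varepsilon^2/45$. ∎

## C THE MINIMAX LOWER BOUND

Let $\varrho^2=\min\{1,\sqrt{H/m}\}$ and $J=\lceil n/(m\varrho^2)\rceil\le2n/(m\varrho^2)$. The states are pairs $(j,\iota)\in[J]\times\{\pm1\}$, with reward $\iota/2$ and features $\iota(1,e_j)/\sqrt2$. For $\beta\in\{0,1\}^J$, the chain keeps $j$ and flips $\iota$ with probability $p_j=(1+\varrho\beta_j)/(4H)$. The uniform distribution is stationary for every $\beta$.

The value of $(j,\iota)$ is $\iota V_{\beta_j}$, where

$$V_k=\frac{H/2}{1+\gamma(1+\varrho k)/2},\qquad\Delta:=V_0-V_1\in\Big[\frac{H\varrho}{24},\frac{H\varrho}4\Big].$$

It is realised by $w^*=\sqrt2\,(V_0,-\Delta\beta)$, and $|w^*|^2\le H^2/2+w_{max}^2/4\le w_{max}^2$.

Suppose that $\beta$ and $\beta'$ differ only at $j$. Bounding the KL divergence by the $\chi^2$ divergence, the laws of $D$ are within KL divergence $n\varrho^2/(3JH)\le1/3$. By Pinsker's inequality, their total variation distance is below $1/2$. Hence any estimate of $V_{\beta_j}$ has mean squared error at least $\Delta^2/8$, averaged over the two laws.

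For any $\hat Q$, put $\hat V_j=(\hat Q(j,1)-\hat Q(j,-1))/2$. Then $\|\hat Q-Q^\pi\|_\mu^2\ge\frac1J\sum_j(\hat V_j-V_{\beta_j})^2$. Averaging over $\beta$ shows that the worst-case risk is at least $\Delta^2/(8H^2)\ge\varrho^2/4608$. ∎

## D PROOF OF PROPOSITION 1

Let $\Sigma=\mathbb E\phi\phi^\top$, $\hat\Sigma=\langle\phi\phi^\top\rangle$, $\hat\Sigma'=\langle\phi'\phi'^\top\rangle$ and $g=\langle\phi\delta\rangle$. Below, $C$ denotes varying absolute constants.

By realisability, the vectors $\phi\delta$ are martingale differences along each trajectory, so $\mathbb E|g|^2\le H/n$. The trajectories are independent, so $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le2H/n$. Along each trajectory, $\phi'\phi'^\top-\phi\phi^\top$ telescopes to a mean-zero matrix of squared Frobenius norm at most two. Hence $\mathbb E\|\hat\Sigma'-\hat\Sigma\|_F^2\le2/(nH)$. By Markov's inequality, with probability at least $0.9$, each of the three squared norms is at most 30 times its bound.

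The error evolves as $v^+=v-\frac12(\langle\phi\psi^\top\rangle v-g)$, and $|\langle\phi\psi^\top\rangle v|^2\le\langle(\psi^\top v)^2\rangle$. Expanding the square and using (8),

$$|v^+|^2\le|v|^2-\frac{v^\top\hat\Sigma v}{2H}+\tfrac12\|\hat\Sigma'-\hat\Sigma\|_F|v|^2+|v||g|+\tfrac12|g|^2\le\Big(1+\frac CT\Big)|v|^2-\frac{v^\top\hat\Sigma v}{2H}+T|g|^2.$$

Since $|v_0|\le H$ and $T^2|g|^2\le CH^2$, we obtain $|v_t|^2\le CH^2$ for all $t\le T$. Summing the inequality then gives $\frac1T\sum_{t<T}v_t^\top\hat\Sigma v_t\le CH^3/T\le CH^2\sqrt{H/n}$. Replacing $\hat\Sigma$ by $\Sigma$ adds at most $CH^2\sqrt{H/n}$, and Jensen's inequality completes the proof. ∎
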